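\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hb}{\bar{h}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{Average Inter-event Times in Data-driven Dynamic Event-triggered Control with a Fixed Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
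This paper asks how rarely an unknown, disturbed, continuous-time linear system must be sampled when the controller is a constant gain with a zero-order hold and only noisy, full-rank, off-line data are available. A dynamic event-triggering mechanism (ETM) is constructed that guarantees exponential input-to-state stability (ISS), a global minimum inter-event time (MIET), and an average inter-event time (AIET). For any given gain, it meets every such specification that model-based triggering can meet for each data-consistent plant, up to an arbitrarily small loss in AIET and decay rate. The AIET is then shown to have no upper limit if the standard data-driven linear matrix inequality (LMI) for the gain has a semidefinite solution satisfying a rank condition. In that case one gain, one MIET and one decay rate serve for every prescribed AIET, although the ISS constants depend on the AIET. The condition holds for every stabilizable plant once the data are accurate enough, and the required accuracy does not depend on the AIET. An example shows that the LMI alone is not sufficient. The results extend to uniform quantizers, with practical ISS, and to sufficiently fine logarithmic quantizers.
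\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{W}{hen} a feedback loop is closed over a network, each transmission costs bandwidth and energy. Event-triggered control reduces this cost by letting the measured state decide when to transmit, through a static rule \cite{Tabuada} or a rule with internal dynamics \cite{Girard}.

Two numbers describe the resulting traffic. The MIET determines how fast the hardware must be. Disturbances can reduce it to zero \cite{Borgers}, and mechanisms that prevent this are available, e.g., \cite{Chu}. The AIET determines the long-run cost. For a known, undisturbed plant, it is nearly maximized in \cite{Gleizer} among strategies that sample no later than a reference ETM. Sampling sequences with a large average are also sought in \cite{Sequences}.

For unknown plants, the formulas of \cite{Formulas} allow a gain to be computed directly from data. Event-triggered designs based on data include \cite{Qi,Wang,DPT,Xu} and the recent co-design \cite{Yang}. The closest to this paper are \cite{DPT} and \cite{Xu}. De Persis, Postoyan and Tesi \cite{DPT} obtain exponential ISS and a global MIET by time regularization. Xu, Sun, Wen and Duan \cite[Theorem~1]{Xu} use the same gain and state exponential ISS and a positive MIET for a dynamic ETM without a timer. In both papers, the guarantee on traffic is a lower bound on individual intervals. Neither determines how small the transmission rate can be.

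This paper keeps the plant, the data and the memoryless controller of \cite{DPT,Xu}, and establishes the following.
\begin{description}
\item[(i)] A dynamic ETM is given that is optimal for every fixed gain. Up to an arbitrarily small loss in AIET and decay rate, it achieves whatever can be achieved for each data-consistent plant by a scheduler that knows that plant. For the gain of \cite{Xu}, it yields exponential ISS and a global MIET without the second LMI used there.
\item[(ii)] If the LMI for the gain has a semidefinite solution satisfying a rank condition, then one of the gains allowed in \cite{Xu} supports \emph{every} AIET, with a fixed MIET and a fixed decay rate. The numbers of inputs and unstable poles are arbitrary, and no genericity is assumed. This is the main result.
\item[(iii)] The rank condition can be met for every stabilizable plant under sufficiently accurate data, and it cannot be omitted. For an unstable plant with uncertain input gain, sampling instants fixed in advance have a bounded AIET under any gain.
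\end{description}
It is also shown that the ETM of \cite{Xu} does not give exponential ISS unless the feedback has no effect on the plant, so a different mechanism is needed. All statements about \cite{Xu} refer to its arXiv text of January 2024.

Several ingredients are borrowed. Selecting finitely many matrix products by compactness is standard for switched systems \cite{Stanford}. Switching through a finite list of candidate controllers goes back to \cite{Fu}, and separating the times at which the state dominates the disturbance is used in \cite{Miller}. The diagonal scaling of the gain is due to \cite{Fisher}. Positivity in exterior powers is a known obstruction to controllability of matrix semigroups \cite{Castelani}. The new step is Lemma~\ref{le:zero}, which shows that a suitable fixed gain produces an exact deadbeat response through the choice of sampling intervals alone.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} states the main results. Section~\ref{sec4} compares them with other sampling rules. Quantization is treated in Section~\ref{sec5}, and two examples are worked out in Section~\ref{sec6}. Conclusions follow in Section~\ref{sec7}. The proofs are collected in the appendices.

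\section{Preliminaries}\label{sec2}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|d\|_{[0,t]}=\sup_{0\le s\le t}\|d(s)\|$. For a matrix $X$, $X^\dagger$ is the Moore--Penrose inverse and $\He(X)=X+X^T$. The relations $X\succ0$ and $X\succeq0$ include symmetry. The $r$th exterior power (compound matrix) of $X$ is $\wedge^rX$. It satisfies $\wedge^r(XY)=(\wedge^rX)(\wedge^rY)$. For square $X$, its eigenvalues are the products of $r$ eigenvalues of $X$ with distinct indices.

\subsection{Problem formulation}
The plant and the controller are
\begin{align}
\dot x(t)&=Ax(t)+Bu(t)+d(t),\label{plant}\\
u(t)&=Kx(t_k),\quad t\in[t_k,t_{k+1}),\label{ctrl}
\end{align}
where $x(t),d(t)\in\R^n$, $u(t)\in\R^m$, and $0=t_0<t_1<\cdots$ are the event instants. If there is a last event, its input is held forever.

An off-line experiment provides $\tau$ samples of $x$, $\dot x$ and $u$, which form the columns of $\X_0$, $\X_1$ and $\U_0$. Thus $\X_1=A\X_0+B\U_0+\D_0$, where $\D_0$ contains the unmeasured disturbance samples. The following assumptions are taken from \cite{DPT,Xu} and are in force throughout.
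\begin{assumption}\label{as1}
The constant matrices $A$ and $B$ are unknown. The disturbance is piecewise continuous and bounded.
\end{assumption}
\begin{assumption}\label{as2}
$\rank[\X_0^T\ \ \U_0^T]^T=n+m$.
\end{assumption}
\begin{assumption}\label{as3}
$\D_0\D_0^T\preceq\Delta\Delta^T$ for a known matrix $\Delta$.
\end{assumption}

No bound on the on-line disturbance needs to be known. Let $\Hh=([\X_0^T\ \ \U_0^T]^T)^\dagger$. Let $\Sigma$ be the set of data-consistent plants, that is, of pairs $\theta=(A,B)$ for which $\D=\X_1-A\X_0-B\U_0$ satisfies $\D\D^T\preceq\Delta\Delta^T$. Such a pair obeys
\begin{align}\label{rep}
[A\ \ B]=(\X_1-\D)\Hh,
\end{align}
so $\Sigma$ is compact. It contains the true plant.

\begin{definition}\label{de1}
Let $\hl,\hb,\lambda>0$, and let $\mathcal N(s,t)$ be the number of events in $[s,t]$. An ETM \emph{achieves} $(\hl,\hb,\lambda)$ if there are constants $c_1,c_2,N_0$ such that
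\begin{align}
\|x(t)\|&\le c_1e^{-\lambda t}\|x(0)\|+c_2\|d\|_{[0,t]},\label{iss}\\
t_{k+1}-t_k&\ge\hl,\label{miet}\\
\mathcal N(s,t)&\le N_0+(t-s)/\hb\label{aiet}
\end{align}
for all $\theta\in\Sigma$, all $x(0)$ and $d$, all $k$, and all $t\ge s\ge0$.
\end{definition}

Thus $\hl$ is a global MIET, and $\hb$ is an AIET in the average dwell-time sense of \cite{Hespanha}. The objective is to determine the achievable triples and to make $\hb$ as large as possible.

\section{Main results}\label{sec3}
This section first designs the ETM for an arbitrary gain and then selects the gain.

A \emph{pattern} is a finite list $w=(h_1,\ldots,h_N)$ of holding times. Its length is $N(w)=N$ and its duration is $T(w)=h_1+\cdots+h_N$. When $d=0$, a pattern multiplies the state by $M_\theta(w)=M_\theta(h_N)\cdots M_\theta(h_1)$, where
\begin{align}\label{M}
M_\theta(h)=e^{Ah}+\int_0^he^{As}\,ds\,BK.
\end{align}

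\begin{definition}\label{de2}
A nonempty pattern $w$ is \emph{admissible} if all its entries are at least $\hl$ and $T(w)\ge\hb N(w)$. The triple $(\hl,\hb,\lambda)$ is \emph{feasible} for $K$ if, for each $\theta\in\Sigma$ and each $x\ne0$, some admissible pattern satisfies
\begin{align}\label{feas}
e^{\lambda T(w)}\|M_\theta(w)x\|<\|x\|.
\end{align}
\end{definition}

The pattern in (\ref{feas}) may depend on the unknown plant, and no disturbance is involved.

Suppose that the triple is feasible. For each $w$, (\ref{feas}) defines an open set of pairs $(\theta,x)$, and these sets cover the compact set $\Sigma\times\{\|x\|=1\}$. Hence there are a finite library $\mathcal W$ of admissible patterns and $\delta\in(0,1/3)$ such that
\begin{align}\label{lib}
\min_{w\in\mathcal W}e^{\lambda T(w)}\|M_\theta(w)x\|\le(1-3\delta)\|x\|
\end{align}
for all $\theta\in\Sigma$ and $x\in\R^n$. By compactness again, there are $\theta_1,\ldots,\theta_q\in\Sigma$ such that each $\theta\in\Sigma$ has an index $i$ with
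\begin{align}\label{net}
\max_{w\in\mathcal W}e^{\lambda T(w)}\|M_\theta(w)-M_{\theta_i}(w)\|\le\delta.
\end{align}
These objects depend only on the data, the gain and the triple.

The ETM works in rounds. Its internal variables are a threshold $f$ and an index. Round $j$ starts with an event at time $s_j$ and has index $i_j$, where $s_0=0$ and $i_0=1$. At time $s_j$, the ETM selects
\begin{align}\label{etm1}
w_j=(h_1,\ldots,h_N)\in\arg\min_{w\in\mathcal W}e^{\lambda T(w)}\|M_{\theta_{i_j}}(w)x(s_j)\|
\end{align}
and schedules events at $s_j+h_1+\cdots+h_l$ for $1\le l<N$. The threshold evolves as
\begin{align}\label{etm2}
\dot f(t)=-\lambda f(t),\qquad f(s_j^+)=(1-\delta)\|x(s_j)\|.
\end{align}
With $\hat s_j=s_j+T(w_j)$, the next round starts at
\begin{align}\label{etm3}
s_{j+1}=\inf\{t\ge\hat s_j\mid\|x(t)\|\ge f(t)\},
\end{align}
where $\inf\emptyset=\infty$. Round $j$ \emph{fails} if $\|x(\hat s_j)\|>f(\hat s_j)$, in which case $s_{j+1}=\hat s_j$. Otherwise it \emph{passes}. The index is updated by
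\begin{align}\label{etm4}
i_{j+1}=\begin{cases}i_j,&\text{if round $j$ passes},\\
1+(i_j\bmod q),&\text{if round $j$ fails}.\end{cases}
\end{align}

The gain will be obtained from the following LMI in $\Y\in\R^{\tau\times n}$ and $\gamma>0$:
\begin{align}\label{lmi}
\begin{bmatrix}\He\big((\X_1+\lambda\X_0)\Y\big)+\gamma\Delta\Delta^T&\Y^T\\ \Y&-\gamma\I\end{bmatrix}\prec0.
\end{align}
The usual design takes
\begin{align}\label{gain}
\X_0\Y\succ0,\qquad K=\U_0\Y(\X_0\Y)^{-1}.
\end{align}
In \cite{DPT,Xu}, a fixed matrix $\Omega\succ0$ replaces the term $2\lambda\X_0\Y$. Since (\ref{lmi}) is strict and homogeneous in $(\Y,\gamma)$, the two versions produce the same gains as $\lambda$ ranges over the positive numbers.

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $K\in\R^{m\times n}$.
\begin{description}
\item[(i)] If $(\hl,\hb,\lambda)$ is feasible, then the ETM (\ref{etm1})--(\ref{etm4}) achieves it.
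\item[(ii)] If it is not feasible, then there are $\theta\in\Sigma$ and $x(0)$ for which, with $d=0$, no event sequence satisfies (\ref{iss})--(\ref{aiet}) for any triple $(\hl,\hb',\lambda')$ with $\hb'>\hb$ and $\lambda'>\lambda$.
\item[(iii)] If (\ref{lmi}) and (\ref{gain}) hold, then $(h,h,\lambda)$ is feasible for all sufficiently small $h>0$.
\end{description}
\end{theorem}

Theorem~\ref{th1} is proved in Appendix~\ref{app1}.

The limit on $\hb$ disappears when $\Y$ is chosen near a suitable boundary point of the constraint $\X_0\Y\succ0$. Consider a solution of (\ref{lmi}) for which $S=\X_0\Y$ and $W=\U_0\Y$ satisfy
\begin{align}\label{rk}
S\succeq0,\qquad\rank S+\rank W\le n.
\end{align}
Let the columns of $Z\in\R^{n\times p}$ be an orthonormal basis of $\ker S$. For $\mu,\kappa>0$, define
\begin{align}\label{newgain}
K=W\big(S^\dagger+\kappa Z\Lambda Z^T\big),\quad\Lambda=\mathrm{diag}(1,\mu,\ldots,\mu^{p-1}).
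\end{align}

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1}--\ref{as3} hold, let $\lambda>0$, and suppose that (\ref{lmi}) has a solution satisfying (\ref{rk}). Fix $\mu$ sufficiently small and then $\kappa$ sufficiently large. Let $K$ be given by (\ref{newgain}), and let $\hl>0$ satisfy
\begin{align}\label{hmin}
11n\,\hl\,(\|\X_1\|+\|\Delta\|)\|\Hh\|\|K\|\le1.
\end{align}
Then the following hold.
\begin{description}
\item[(i)] $K$ has the form (\ref{gain}) for a solution of (\ref{lmi}).
\item[(ii)] For every $\hb>0$, the triple $(\hl,\hb,\lambda)$ is feasible for $K$, and is therefore achieved by the ETM (\ref{etm1})--(\ref{etm4}).
\item[(iii)] If, in addition, $A$ and $A+BK$ have disjoint spectra for all $\theta\in\Sigma$, then $\lambda$ may be replaced in (ii) by any positive number.
\end{description}
\end{theorem}

Theorem~\ref{th2} is proved in Appendix~\ref{app2}. The next result, proved in Appendix~\ref{app3}, gives cases in which its hypothesis holds.

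\begin{proposition}\label{pr1}
The LMI (\ref{lmi}) has a solution satisfying (\ref{rk}) in each of the following cases.
\begin{description}
\item[(i)] The true pair $(A+\lambda\I,B)$ is stabilizable, and $\|\Delta\|\|\Hh\|\le\varrho$, where $\varrho>0$ depends only on $A$, $B$ and $\lambda$.
\item[(ii)] $m=1$, and (\ref{lmi}) has a solution with $\X_0\Y\succ0$ and another with $\X_0\Y$ symmetric but not positive definite.
\item[(iii)] $m=1$, (\ref{lmi}) has a solution with $\X_0\Y\succ0$, and $\tr(\X_1\X_0^\dagger)+n\lambda\ge0$.
\end{description}
\end{proposition}

If $(A,B)$ is stabilizable, then so is $(A+\lambda\I,B)$ for small $\lambda>0$. If $(A,B)$ is controllable, case (i) applies to every $\lambda$. Case (iii) tolerates as much noise as the usual design.

\begin{remark}
(Why is timing enough?) Under (\ref{newgain}), each consistent loop has a block triangular form. Blocks that the feedback does not affect are stable. One finite pattern annihilates all the other diagonal blocks exactly, however much they grew during the preceding hold. That hold can therefore be arbitrarily long. The pattern depends on the plant, and (\ref{etm4}) finds an adequate approximation on-line.
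\end{remark}

\begin{remark}
(How is the design computed?) Condition (\ref{rk}) is not convex. It is implied by the convex constraints $\X_0\Y\succeq0$ and $\X_0\Y Z_0=0$ for any prescribed $Z_0\in\R^{n\times m}$ of rank $m$. For the library, entries in $\hl+\mathbb Q_{\ge0}$ suffice, since slightly increasing the entries preserves admissibility and (\ref{feas}). Every enumeration of these admissible patterns thus reaches a library satisfying (\ref{lib}) after finitely many steps. No complexity bound is claimed for this search.
\end{remark}

\begin{remark}
(What does a long AIET cost?) The gain, the MIET, the decay rate and the data in Theorem~\ref{th2} do not depend on $\hb$. The library and the constants $c_1,c_2,N_0$ do, and they may be very large. The gain is high, and events may come in bursts. Events inside a round are self-triggered, so the event generator needs a clock.
\end{remark}

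\section{Comparisons}\label{sec4}
The two propositions of this section are proved in Appendix~\ref{app3}.

\subsection{A dynamic ETM with a constant reset value}
The ETM of \cite{Xu} generates an event when $g$ reaches zero, where $g(t_k^+)=\bar g$,
\begin{align}\label{xu}
\dot g=\min\{\alpha\|x\|^2-\beta\|x(t_k)-x\|^2,0\}-g,
\end{align}
and $\alpha,\beta,\bar g>0$ are constants.

\begin{proposition}\label{pr2}
If the loop (\ref{plant}), (\ref{ctrl}), (\ref{xu}) with $d=0$ satisfies (\ref{iss}) for some $c_1,\lambda>0$ and all $x(0)$, then $BK=0$.
\end{proposition}

Hence \cite[Theorem~1(i)]{Xu} does not hold as stated. Its Lyapunov function contains a positive multiple of $g$, and the upward jumps at events are not accounted for. The reset in (\ref{etm2}) is proportional to the state, which avoids this difficulty.

\subsection{Time regularization and preset schedules}
Exponential ISS with a global MIET is already provided by \cite[Theorem~5]{DPT}. In the terms of Definition~\ref{de1}, that result certifies $\hb=\hl$, with a value computed from the data and the gain. Theorem~\ref{th1} identifies all achievable triples up to the boundary, and Theorem~\ref{th2} leaves $\hb$ free. The latter is impossible without feedback in the choice of sampling instants.

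\begin{proposition}\label{pr3}
Let $A$ have an eigenvalue with real part $a>0$. Suppose that $(A,sB)\in\Sigma$ for $|s-1|\le\zeta$, where $0<\zeta<1$. If a gain and an event sequence fixed in advance achieve $(\hl,\hb,\lambda)$, then $\hb\le a^{-1}\arccosh(1/\zeta)$.
\end{proposition}

Such a $\zeta$ exists for the true plant whenever $\D_0\D_0^T\prec\Delta\Delta^T$.

\section{Extensions}\label{sec5}
Suppose now that the controller and the ETM receive only a signal $y$ with
\begin{align}\label{meas}
\|y(t)-x(t)\|\le\sigma\|x(t)\|+\bar\epsilon,\qquad t\ge0.
\end{align}
The uniform quantizer of \cite{Xu} with parameter $\vartheta$ has $\sigma=0$ and $\bar\epsilon=\sqrt n\,\vartheta/2$. The logarithmic one has $\sigma=e^{\vartheta/2}-1$ and $\bar\epsilon=0$.

\begin{theorem}\label{th3}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $(\hl,\hb,\lambda)$ be feasible for $K$. Replace $x$ by $y$ in (\ref{ctrl}) and throughout the ETM (\ref{etm1})--(\ref{etm4}). There are $\eta,c_1,c_2,N_0>0$, depending on the design, such that for $0\le\sigma\le\eta$ and $\bar\epsilon\ge0$, every solution for every $\theta\in\Sigma$ satisfies (\ref{miet}), (\ref{aiet}) and
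\begin{align}\label{qiss}
\|x(t)\|\le c_1e^{-\lambda t}\|x(0)\|+c_2\big(\|d\|_{[0,t]}+\bar\epsilon\big).
\end{align}
\end{theorem}

Uniform quantization thus gives practical exponential ISS, and sufficiently fine logarithmic quantization gives exponential ISS. The MIET and the AIET are unchanged. Theorem~\ref{th3} is proved in Appendix~\ref{app1}.

\section{Examples}\label{sec6}
\subsection{Two unstable poles and an arbitrary AIET}
Let $n=2$, $m=1$, $[\X_0^T\ \ \U_0^T]^T=\I$, $\Delta=0.1\I$, and
\begin{align*}
\X_1=\begin{bmatrix}0&1&0\\-2&3&1\end{bmatrix},\qquad
\Y=\begin{bmatrix}1&-1\\-1&1\\4&-6\end{bmatrix}.
\end{align*}
Then $\Sigma$ is the ball $\|[A\ \ B]-\X_1\|\le0.1$ around the plant of \cite{Tabuada}, whose poles are $1$ and $2$. Since $\He(\X_1\Y)=-2\I$, $\|\X_0\Y\|=2$ and $\|\Y\|^2\le56$, the Schur complement of (\ref{lmi}) is at most $-0.1\I$ for $\gamma=75$ and $\lambda=0.1$. Both $S$ and $W$ have rank one and $S\succeq0$, so (\ref{rk}) holds. Formula (\ref{newgain}) gives
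\begin{align*}
K=[\,2.5-\kappa\ \ \ {-2.5}-\kappa\,].
\end{align*}
By Theorem~\ref{th2}, one sufficiently large $\kappa$ supports every AIET on this ball. By Proposition~\ref{pr3}, a preset schedule has $\hb\le\frac12\arccosh10<1.5$, whatever the gain.

\subsection{The usual LMI alone is not sufficient}
Let $n=m=2$, $\Delta=\I/2$, $\X_0=[\I\ \ \mathbf0]$, $\U_0=[\I\ \ \I/100]$, and
\begin{align*}
\X_1=[F_0\ \ \mathbf0],\qquad F_0=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}.
\end{align*}
Then (\ref{lmi}) and (\ref{gain}) hold with $\Y=[\I\ \ \mathbf0]^T$, $\gamma=2$ and $\lambda<1/2$. Nevertheless, no gain $K$ and no ETM achieve $\hb\ge1$.

To see this, note that $\Sigma$ contains all pairs $(F_0-B,B)$ with $\|B\|\le50$, and that $A+BK=F_0+B(K-\I)$ for these pairs. If $\|K-\I\|\ge\sqrt2/50$, take a unit vector $x$ for which $z=(K-\I)x$ has norm at least $\sqrt2/50$. For $B=-F_0xz^T/\|z\|^2$, one has $\|B\|\le50$, and $x$ is an equilibrium under every event sequence.

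Otherwise, take $A=\I$ and $B=F_0-\I$, so that $\|B\|=\sqrt5$. With $s=e^h-1$, one has $M_\theta(h)=\I+sF_0+sB(K-\I)$. Its least singular value is at least
\begin{align*}
\sqrt{(1-s)^2+s^2}-\tfrac{\sqrt{10}}{50}s\ge\Big(\tfrac1{\sqrt5}-\tfrac{\sqrt{10}}{50}\Big)(1+s)\ge e^{h-1}.
\end{align*}
For $d=0$ this gives $\|x(t)\|\ge e^{t-\mathcal N(0,t)}\|x(0)\|$, so (\ref{iss}) and (\ref{aiet}) force $\hb<1$.

\section{Conclusions}\label{sec7}
For a fixed gain and noisy full-rank data, the combinations of MIET, AIET and decay rate that are compatible with exponential ISS have been characterized up to their boundary. When the gain LMI has a solution satisfying (\ref{rk}), one gain supports every AIET. Efficient construction of the library and sharp bounds on the ISS constants as functions of the AIET are left open.

\appendices
\section{Proofs of Theorems~\ref{th1} and~\ref{th3}}\label{app1}
The first lemma is a shifted version of \cite[Lemma~3]{DPT}.

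\begin{lemma}\label{le:lyap}
If (\ref{lmi}) holds, then for all $\theta\in\Sigma$,
\begin{align}\label{lyap}
\He\big((A+\lambda\I)\X_0\Y+B\U_0\Y\big)\prec0.
\end{align}
If (\ref{gain}) also holds, then $\He(P(A+BK+\lambda\I))\prec0$ with $P=(\X_0\Y)^{-1}$.
\end{lemma}
\begin{IEEEproof}
The matrix in (\ref{lyap}) equals $\He((\X_1+\lambda\X_0-\D)\Y)$, and $-\He(\D\Y)\preceq\gamma\Delta\Delta^T+\gamma^{-1}\Y^T\Y$. A Schur complement in (\ref{lmi}) gives (\ref{lyap}). Congruence by $P$ gives the second claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th3}]
Every holding time is at least an entry of an admissible pattern. This gives (\ref{miet}), and solutions exist for all time. The interval $[s_j,s_{j+1})$ contains $N(w_j)$ events and has length at least $\hb N(w_j)$. At most two rounds meet $[s,t]$ without lying inside it. Hence (\ref{aiet}) holds with $N_0=2\max_{w\in\mathcal W}N(w)$.

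Fix $\theta\in\Sigma$ and $t\ge0$, and put $\omega=\|d\|_{[0,t]}+\bar\epsilon$ and $\epsilon=y-x$. During a hold,
\begin{align*}
x(t_k+h)={}&M_\theta(h)x(t_k)\\
&+\int_0^he^{A(h-s)}\big(BK\epsilon(t_k)+d(t_k+s)\big)ds.
\end{align*}
Iterate this identity along a pattern and use (\ref{meas}). Since $\Sigma$ is compact and $\mathcal W$ is finite, there is $c\ge2$, depending only on $\Sigma,K,\mathcal W,\lambda$, such that for all $\sigma\le1$,
\begin{align}
e^{\lambda(s-s_k)}\|x(s)\|&\le c(\|x(s_k)\|+\omega),\label{E1}\\
e^{\lambda T(w_k)}\|y(\hat s_k)-M_\theta(w_k)y(s_k)\|&\le c(\sigma\|x(s_k)\|+\omega).\label{E2}
\end{align}
Here (\ref{E1}) holds for $s_k\le s\le\min\{\hat s_k,t\}$, and (\ref{E2}) holds if $\hat s_k\le t$.

Set $\eta=\delta/(4c)$ and let $\sigma\le\eta$. Call an instant $s\le t$ \emph{clean} if $\omega<\eta\|x(s)\|$. At a clean instant, $\|\epsilon(s)\|\le2\eta\|x(s)\|$ and hence $\|x(s)\|\le2\|y(s)\|$. If $t$ is not clean, then $\|x(t)\|\le\omega/\eta$. Assume therefore that $t$ is clean, and let $s_j\le t<s_{j+1}$. Let $l\le j$ be the largest index for which $s_l$ is not clean, with $l=0$ if there is none.

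Let $i$ be an index satisfying (\ref{net}) for $\theta$. If $l<k<j$ and $i_k=i$, then (\ref{lib})--(\ref{etm1}) and (\ref{E2}) give
\begin{align*}
e^{\lambda T(w_k)}\|y(\hat s_k)\|&\le(1-2\delta)\|y(s_k)\|+2c\eta\|x(s_k)\|\\
&\le(1-\delta)\|y(s_k)\|,
\end{align*}
so round $k$ passes. By (\ref{etm4}), at most $q-1$ of the rounds $l<k<j$ fail.

Put $p_k=s_k$ for $l\le k\le j$, $p_{j+1}=t$, and $v_k=e^{\lambda p_k}\|x(p_k)\|$. The instants $p_{l+1},\ldots,p_{j+1}$ are clean. For $l\le k\le j$, distinguish two cases.

Case I: $p_{k+1}\ge\hat s_k$ and round $k$ passes. Then $(1-\sigma)\|x(s)\|-\bar\epsilon\le\|y(s)\|\le f(s)$ at $s=\hat s_k$ and on $[\hat s_k,s_{k+1})$. Since $x$ is continuous and $p_{k+1}$ is clean,
\begin{align}\label{caseI}
(1-2\eta)v_{k+1}\le(1-\delta)e^{\lambda s_k}\|y(s_k)\|.
\end{align}
For $k>l$ this gives $v_{k+1}\le v_k$, because $(1-\delta)(1+2\eta)\le1-2\eta$.

Case II: all other $k$. Then $p_{k+1}\le\hat s_k$, so (\ref{E1}) gives $v_{k+1}\le2cv_k$ for $k>l$. This case occurs for at most $q$ indices $k>l$, namely the failed rounds before $j$ and possibly $k=j$.

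For $k=l$, either (\ref{E1}) or (\ref{caseI}) gives $v_{l+1}\le ce^{\lambda s_l}(\|x(s_l)\|+\omega)$. Combining these bounds,
\begin{align*}
\|x(t)\|\le c(2c)^qe^{-\lambda(t-s_l)}(\|x(s_l)\|+\omega).
\end{align*}
Either $l=0$ or $\|x(s_l)\|\le\omega/\eta$. Thus (\ref{qiss}) holds with $c_1=c(2c)^q$ and $c_2=c_1(1+1/\eta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
Statement (i) is Theorem~\ref{th3} with $\sigma=\bar\epsilon=0$.

For (ii), take $\theta$ and $x(0)\ne0$ for which no admissible pattern satisfies (\ref{feas}). Suppose that an event sequence satisfies (\ref{iss})--(\ref{aiet}) with $(\hl,\hb',\lambda')$. If the sequence is infinite, let $w$ consist of its first $N$ intervals. If it is finite, let $w$ consist of all its intervals followed by one long hold. In both cases $t=T(w)$ can be made arbitrarily large. For large $t$, one has $N(w)\le N_0+t/\hb'\le t/\hb$ and $c_1e^{(\lambda-\lambda')t}<1$. Then $w$ is admissible and satisfies (\ref{feas}), a contradiction.

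For (iii), note that $e^{\lambda h}M_\theta(h)=\I+h(A+BK+\lambda\I)+O(h^2)$ uniformly on $\Sigma$. By Lemma~\ref{le:lyap} and compactness, for all small $h$ these matrices are strict contractions in the norm $(x^TPx)^{1/2}$. A sufficiently long pattern $(h,\ldots,h)$ therefore satisfies (\ref{feas}).
\end{IEEEproof}

\section{Proof of Theorem~\ref{th2}}\label{app2}
Two classical results are needed.

\begin{lemma}[Pringsheim, see {\cite[Theorem~IV.6]{Flajolet}}]\label{le:pr}
If a power series with nonnegative coefficients has radius of convergence $\rho\in(0,\infty)$, then $\rho$ is a singular point of its sum.
\end{lemma}

\begin{lemma}[Chevalley, see \cite{Serre}]\label{le:ch}
Over a field of characteristic zero, the tensor product of two finite-dimensional semisimple representations of any group is semisimple. Here semisimple means that every invariant subspace has an invariant complement.
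\end{lemma}

Lemma~\ref{le:pr} will be applied to sequences $a^TX^kb$, $k\ge0$, with $X$ invertible. The generating function $a^T(\I-zX)^{-1}b$ is rational and vanishes at infinity. Unless the sequence is zero, it therefore has a pole, and every pole is the reciprocal of an eigenvalue of $X$.

\begin{lemma}\label{le:zero}
Let $A,G\in\R^{n\times n}$ have no common invariant subspace other than $\{0\}$ and $\R^n$, and let $A+G$ be invertible. Define $M$ by (\ref{M}) with $G$ in place of $BK$. Let $0<\hl\le h_*$ and $\mathbb D=\{z\in\mathbb C:|z-1|\le1/(2n)\}$. Suppose that
\begin{description}
\item[(a)] all eigenvalues of $R_0=M(\hl)$ lie in $\mathbb D$;
\item[(b)] $R_1=M(h_*)$ has one simple eigenvalue in $(-\infty,-4]$, and its other eigenvalues lie in $\mathbb D$.
\end{description}
Then $M(w)=0$ for some pattern $w$ with entries at least $\hl$.
\end{lemma}
\begin{IEEEproof}
All patterns in this proof have entries at least $\hl$. The empty pattern is allowed and has matrix $\I$. A product of at most $n$ numbers from $\mathbb D$ has modulus in $[1/2,2)$ and positive real part, since $(1-\frac1{2n})^n\ge\frac12$, $(1+\frac1{2n})^n<2$ and $n\arcsin\frac1{2n}\le\frac\pi4$.

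Let $r$ be the least rank of a matrix $M(w)$, attained at $w_0$, and suppose that $r\ge1$. Write $M(w_0)=VL$ with $V\in\R^{n\times r}$ and $L\in\R^{r\times n}$, and define
\begin{align*}
\phi(X)=\det(LXV)=(\wedge^rL)(\wedge^rX)(\wedge^rV).
\end{align*}

\emph{Step 1: $\phi(M(w))$ is nonzero and has the same sign for all $w$.}
The matrix $M(w_0)M(w)M(w_0)=V(LM(w)V)L$ has rank at least $r$, so $\phi(M(w))\ne0$. The patterns of length $k$ form a connected set, so $\phi(M(w))$ has a constant sign $\varsigma_k$ on them. The identity $\phi(X_1VLX_2)=\phi(X_1)\phi(X_2)$ gives
\begin{align*}
\varsigma_{k+1}\varsigma_0=\varsigma_{k+1+N(w_0)}=\varsigma_k\varsigma_1.
\end{align*}
Hence $(\varsigma_k)$ is constant or alternating. If it alternates, then $\varsigma_0(-1)^k\phi(R_0^k)>0$ for all $k$, and Lemma~\ref{le:pr} shows that $-\wedge^rR_0$ has a positive eigenvalue. By (a), all eigenvalues of this matrix have negative real part. So the sign is constant.

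\emph{Step 2: the negative eigenvalue of $R_1$ does not contribute to $\phi$.}
Let $\Pi$ be the rank-one spectral projection of $R_1$ for that eigenvalue. Split $\wedge^r\R^n=E_1\oplus E_2$, where
\begin{align*}
E_1=\im\Pi\wedge\big(\wedge^{r-1}\ker\Pi\big),\qquad E_2=\wedge^r\ker\Pi.
\end{align*}
Let $\Pi_r$ be the projection onto $E_1$ along $E_2$, so that $\wedge^r(\I+\Pi)=\I+\Pi_r$. Both subspaces are invariant under $\wedge^rR_1$. Its eigenvalues on $E_1$ have negative real part and modulus at least $2$. Those on $E_2$ have modulus less than $2$.

For patterns $w,w'$, write $\phi(M(w)R_1^kM(w'))=a_k+b_k$ according to this splitting. The generating function of $(b_k)$ has no pole in $|z|\le1/2$. If $(a_k)$ is not the zero sequence, its generating function has poles, and all of them lie in $\{|z|\le1/2,\ \mathrm{Re}\,z<0\}$. The series $\sum_k(a_k+b_k)z^k$ then has radius of convergence in $(0,1/2]$ and no singular point in that interval. Its coefficients have one sign by Step~1, which contradicts Lemma~\ref{le:pr}. Therefore $a_0=0$. By linearity,
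\begin{align}\label{van}
(\wedge^rL)Y_1\Pi_rY_2(\wedge^rV)=0\quad\text{for all }Y_1,Y_2\in\mathcal A,
\end{align}
where $\mathcal A$ is the linear span of the matrices $\wedge^rM(w)$.

\emph{Step 3: passage to a group.}
Let $\Gamma$ be the group generated by the invertible matrices $M(h)$ with $h\ge\hl$. It contains $R_1$. The space $\mathcal A$ is an algebra containing $\I$, so by the Cayley--Hamilton theorem it contains the inverses of its invertible elements. Thus $\wedge^rg\in\mathcal A$ for all $g\in\Gamma$, and (\ref{van}) gives $\phi(g^{-1}(\I+\Pi)g)=\phi(\I)$.

Put $Q=V(LV)^{-1}L$, which has trace $r$. Since $\Pi$ has rank one, $\phi(g^{-1}(\I+\Pi)g)=\phi(\I)(1+\tr(\Pi gQg^{-1}))$. As $\phi(\I)\ne0$,
\begin{align}\label{trace}
\tr(\Pi gQg^{-1})=0\quad\text{for all }g\in\Gamma.
\end{align}

The group $\Gamma$ acts irreducibly on $\R^n$. Indeed, $M(h)$ is analytic in $h$ and $M(0)=\I$, so $M(h)$ is invertible outside a discrete set. By analyticity, a $\Gamma$-invariant subspace is invariant under $M(h)$ for all real $h$. It is then invariant under $M'(0)=A+G$ and $M''(0)=A(A+G)$. Since $A+G$ is invertible, it is invariant under $A$ and $G$, and so is trivial.

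\emph{Step 4: contradiction.}
By Lemma~\ref{le:ch}, the action of $\Gamma$ by conjugation on $\R^{n\times n}=\R^n\otimes(\R^n)^*$ is semisimple. Let $\mathcal E$ be the span of the matrices $gQg^{-1}$. Because $\tr Q\ne0$, the traceless elements of $\mathcal E$ form an invariant hyperplane in $\mathcal E$. An invariant complement is spanned by some $X\in\mathcal E$ with $\tr X=1$. Conjugation preserves the trace, so $X$ commutes with $\Gamma$.

In particular, $X$ commutes with $R_1$ and preserves the line $\im\Pi$, so it has a real eigenvalue. The corresponding eigenspace is $\Gamma$-invariant, whence $X=\I/n$. Then $\tr(\Pi X)=1/n$, whereas (\ref{trace}) gives $\tr(\Pi X)=0$. Therefore $r=0$.
\end{IEEEproof}

The next lemma removes the irreducibility assumption and gives an explicit condition on the gain.

\begin{lemma}\label{le:sep}
Let $A+BK$ be invertible, and let every common eigenvalue of $A$ and $A+BK$ have real part less than $-\lambda$. Suppose that $BK$ is self-adjoint for some inner product on $\R^n$, and let $\nu_0$ be the associated operator norm of $A$. Suppose that the nonzero eigenvalues of $BK$ are simple and negative, say $-\nu_1,\ldots,-\nu_p$ with $p\ge1$, and that
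\begin{align}\label{sep}
\nu_j\ge64n\,\nu_{j-1}\ \ (1\le j\le p),\qquad 0<11n\,\hl\,\nu_p\le1.
\end{align}
Then, for every $\hb>0$, some admissible pattern satisfies $e^{\lambda T(w)}\|M_\theta(w)\|<1$.
\end{lemma}
\begin{IEEEproof}
Take a maximal chain of common invariant subspaces of $A$ and $BK$, and an adapted basis that is orthonormal for the given inner product. In this basis, $A$, $BK$ and $M_\theta(h)$ are block triangular, with diagonal blocks $A_i$, $G_i$ and $M_i(h)$. Each pair $(A_i,G_i)$ has no nontrivial common invariant subspace. Moreover, $A_i+G_i$ is invertible, $G_i$ is symmetric, and $\|A_i\|\le\nu_0$.

Consider a block with $G_i\ne0$, and let $\nu=\|G_i\|$ and $\xi=6/(64n)$. By (\ref{sep}), $-\nu$ is a simple eigenvalue of $G_i$, its other eigenvalues lie in $[-\nu/(64n),0]$, and $\|A_i\|\le\nu/(64n)$. For $0\le h\le6/\nu$,
\begin{align*}
\|M_i(h)-\I-hG_i\|&\le\Big(1+\frac{h\nu}2\Big)\big(e^{h\|A_i\|}-1\big)\\
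&\le4(e^\xi-1)<\frac{26}{64n}.
\end{align*}
Since $\I+hG_i$ is symmetric, every eigenvalue of $M_i(h)$ is within $26/(64n)$ of an eigenvalue of $\I+hG_i$. The same is true along the segment joining these two matrices.

For $h=\hl$, all eigenvalues of $\I+hG_i$ are within $\xi$ of $1$. Since $\xi+26/(64n)=1/(2n)$ and the block has size at most $n$, condition (a) of Lemma~\ref{le:zero} holds. For $h_*=6/\nu$, one eigenvalue of $\I+h_*G_i$ is $-5$, and the others are within $\xi$ of $1$. By continuity along the segment, $M_i(h_*)$ has exactly one eigenvalue within distance $1$ of $-5$, which must be real, and the others are within $1/(2n)$ of $1$. So (b) holds too, and Lemma~\ref{le:zero} gives a pattern that annihilates this block.

Concatenate these patterns over all blocks with $G_i\ne0$, and append one entry large enough to make the resulting pattern $w$ admissible. The diagonal blocks of $e^{\lambda T(w)}M_\theta(w)$ are zero where $G_i\ne0$, and equal $e^{(A_i+\lambda\I)T(w)}$ where $G_i=0$. In the latter case the eigenvalues of $A_i$ are common to $A$ and $A+BK$, so $A_i+\lambda\I$ is Hurwitz. Hence $e^{\lambda T(w)}M_\theta(w)$ has spectral radius less than one. Repeating $w$ sufficiently often gives the required pattern.
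\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th2}]
If $p=0$, then $S\succ0$, $W=0$ and $K=0$. By Lemma~\ref{le:lyap}, $A+\lambda\I$ is Hurwitz on $\Sigma$, so one long hold satisfies (\ref{feas}). Statements (i) and (ii) follow, and (iii) is vacuous. Assume from now on that $p\ge1$.

For fixed $\mu$, put
\begin{align*}
\Y_\kappa=\Y+\Hh\begin{bmatrix}\kappa^{-1}Z\Lambda^{-1}Z^T\\ \mathbf0\end{bmatrix}.
\end{align*}
This matrix satisfies the strict inequality (\ref{lmi}) for large $\kappa$. Also $\U_0\Y_\kappa=W$, and $\X_0\Y_\kappa=S+\kappa^{-1}Z\Lambda^{-1}Z^T\succ0$ has inverse $S^\dagger+\kappa Z\Lambda Z^T$. This proves (i). By Lemma~\ref{le:lyap}, $A+BK+\lambda\I$ is Hurwitz on $\Sigma$. It remains to verify the conditions of Lemma~\ref{le:sep} on $BK$, uniformly on $\Sigma$.

Let $H=-Z^TBWZ$. Since $SZ=0$, (\ref{lyap}) gives $\He(H)\succ0$. The leading principal minors $\pi_1,\ldots,\pi_p$ of $H$ are therefore positive. Put $\pi_0=1$, and choose $b>1$ such that $1/b<\pi_j/\pi_{j-1}<b$ for all $j$ and all $\theta\in\Sigma$. Following \cite{Fisher}, expand in principal minors:
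\begin{align*}
\det(s\I-\Lambda H)=\sum_{k=0}^p(-1)^ks^{p-k}\mu^{k(k-1)/2}\big(\pi_k+O(\mu)\big).
\end{align*}
After substituting $s=\mu^{j-1}z$, the lowest power of $\mu$ occurs exactly for $k=j-1$ and $k=j$. Divided by this power, the polynomial converges as $\mu\to0$ to $\pm z^{p-j}(\pi_{j-1}z-\pi_j)$, uniformly in $\theta\in\Sigma$ and $z\in[1/b,b]$. The limit has opposite signs at $1/b$ and $b$. Thus, for all small $\mu$, $\Lambda H$ has an eigenvalue in each interval $\mu^{j-1}[1/b,b]$, $1\le j\le p$. Fix such a $\mu$ with $\mu b^2<1/(64n)$.

As $\kappa\to\infty$, $BK/\kappa$ converges uniformly on $\Sigma$ to $BWZ\Lambda Z^T$. The nonzero eigenvalues of this limit are those of $-\Lambda H$. They are $p$ simple negative numbers, with consecutive ratios greater than $64n$. By compactness, the matrix $BK/\kappa$ also has $p$ such eigenvalues, bounded away from zero, for all large $\kappa$ and all $\theta\in\Sigma$. By (\ref{rk}), $\rank BK\le\rank W\le p$. Hence $BK$ has no other nonzero eigenvalue and is diagonalizable over $\R$.

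Let $P_1,\ldots,P_p$ be the spectral projections for the nonzero eigenvalues, and let $P_0=\I-\sum_{j\ge1}P_j$. They are continuous in $(\theta,1/\kappa)$ up to $1/\kappa=0$, and so are uniformly bounded. The matrix $BK$ is self-adjoint for the inner product
\begin{align*}
\langle x,x'\rangle=\sum_{j=0}^p(P_jx)^TP_jx',
\end{align*}
whose norm is uniformly equivalent to the Euclidean norm. Therefore $\nu_0$ stays bounded, while $\nu_1\to\infty$ uniformly on $\Sigma$. The first part of (\ref{sep}) thus holds for all large $\kappa$. The second part follows from $\nu_p\le\|BK\|$, (\ref{rep}) and (\ref{hmin}).

None of these choices involves $\hb$. Lemma~\ref{le:sep} and Theorem~\ref{th1}(i) now give (ii). If $A$ and $A+BK$ have disjoint spectra, Lemma~\ref{le:sep} applies with every decay rate, which gives (iii).
\end{IEEEproof}

\section{Proofs of the propositions}\label{app3}
\begin{IEEEproof}[Proof of Proposition~\ref{pr1}]
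(i) Put $A_\lambda=A+\lambda\I$. By stabilizability, there are $S_1\succ0$ and $W_1$ with $\He(A_\lambda S_1+BW_1)\prec0$. Define $J=(B^TS_1^{-1}B)^\dagger$ and
\begin{align*}
S=S_1-BJB^T,\qquad W=B^\dagger B(W_1+JB^TA_\lambda^T).
\end{align*}
The matrix $S_1^{-1/2}SS_1^{-1/2}$ is the orthogonal projection onto $(\im S_1^{-1/2}B)^\perp$, and $\rank W\le\rank B$. So (\ref{rk}) holds. Moreover,
\begin{align*}
\He(A_\lambda S+BW)=\He(A_\lambda S_1+BW_1)\prec0.
\end{align*}
Let $E=[S\ \ W^T]^T$, $\Y=\Hh E$ and $\gamma=\|\Hh\|^2/\varrho$. Then $\X_0\Y=S$ and $\U_0\Y=W$. The Schur complement of (\ref{lmi}) differs from $\He(A_\lambda S+BW)$ by
\begin{align*}
\He(\D_0\Y)+\gamma\Delta\Delta^T+\gamma^{-1}\Y^T\Y.
\end{align*}
This has norm at most $\varrho(1+\|E\|)^2$, so (\ref{lmi}) holds for small $\varrho$.

(ii) The LMI is convex in $(\Y,\gamma)$. On the segment between the two solutions, there is a point where $\X_0\Y$ is positive semidefinite and singular. Since $\rank W\le1$, (\ref{rk}) holds there.

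(iii) Write the given solution as $\X_0^\dagger S_0+\Y_\perp$, where $S_0\succ0$ and $\X_0\Y_\perp=0$. Put $\tilde A=\X_1\X_0^\dagger+\lambda\I$ and $R=(\gamma\X_0\X_0^T)^{-1}$. For symmetric $S$, the matrix $\X_0^\dagger S+\Y_\perp$ solves (\ref{lmi}) exactly when
\begin{align*}
\mathcal R(S)=\He(\tilde AS)+SRS+Q_0\prec0,
\end{align*}
where $Q_0=\He(\X_1\Y_\perp)+\gamma\Delta\Delta^T+\gamma^{-1}\Y_\perp^T\Y_\perp$.

Solve $\dot S=\mathcal R(S)$ with $S(0)=S_0$. The matrix $E(t)=-\mathcal R(S(t))$ satisfies $\dot E=\He((\tilde A+SR)E)$, so it remains positive definite. While $S\succ0$, one has $S\preceq S_0$, which excludes finite escape. One also has $\tr(\tilde A+SR)\ge0$, so $\det E$ does not decrease. The arithmetic--geometric mean inequality gives $\tr\dot S\le-n(\det E(0))^{1/n}$. Hence $S$ becomes singular in finite time, and (ii) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr2}]
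By (\ref{iss}), $\|x(0)-x(t)\|\le(1+c_1)\|x(0)\|$. On $[0,t_1)$, (\ref{xu}) then gives
\begin{align*}
g(t)\ge e^{-t}\bar g-\beta(1+c_1)^2\|x(0)\|^2.
\end{align*}
So $t_1\to\infty$ as $x(0)\to0$. For each fixed $t$, it follows that $x(t)=M_\theta(t)x(0)$ for all small $x(0)$, and thus $\|M_\theta(t)\|\le c_1e^{-\lambda t}$. Letting $t\to\infty$ in
\begin{align*}
M_\theta(t+1)-M_\theta(t)=A\int_t^{t+1}M_\theta(s)\,ds+BK
\end{align*}
yields $BK=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr3}]
For the plant $(A,sB)$ with $d=0$, the transition matrix $\Phi_t(s)$ over $[0,t]$ is a polynomial in $s$ of degree at most $N=\mathcal N(0,t)$. It satisfies $\Phi_t(0)=e^{At}$, and $\|\Phi_t(s)\|\le c_1$ for $|s-1|\le\zeta$. By the extremal property of Chebyshev polynomials \cite{Rivlin}, a real polynomial of degree at most $N$ that is bounded by $c_1$ on this interval has modulus at most $c_1\cosh(N\arccosh(1/\zeta))$ at $s=0$. Applying this to $v_1^T\Phi_t(s)v_2$ for unit vectors $v_1,v_2$ gives
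\begin{align*}
e^{at}\le\|e^{At}\|\le c_1\exp\big((N_0+t/\hb)\arccosh(1/\zeta)\big).
\end{align*}
The claim follows as $t\to\infty$.
\end{IEEEproof}

\end{document}
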